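# The Worst-Case Number of Accepted Pursuit Steps in $\ell_{1-2}$ Iterative Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative thresholding pursuit with continuation (ITP-C) follows each $\ell_{1-2}$ proximal step by a least-squares fit on the current support, and keeps the fit only if it lowers the objective. Its convergence proof uses the fact that, at a fixed regularization parameter, none of the $U(m,n)=\sum_{j<m}\binom nj$ admissible supports is accepted twice. We ask how many can actually be accepted. For $m\times n$ matrices the worst case is $U(m,n)^{1-o(1)}$ as $m\to\infty$, uniformly in $n\ge m$, and for square matrices it is $\Theta(2^n)$. This holds for every admissible step size and every continuation schedule. We also give instances with a one-sparse signal and arbitrarily small restricted isometry constants on which plain thresholding reduces the error geometrically, while ITP-C with the same parameters has relative error at least one for exponentially many iterations. Finally, we bound the number of accepted steps in terms of the ratio of the data to the threshold.

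## 1. Introduction

In sparse recovery one estimates a vector $x^*\in\mathbb R^n$ with few nonzero entries from data $b=Ax^*+\epsilon$, where $A\in\mathbb R^{m\times n}$ and $m\le n$. Solving a least-squares problem on every small support is too expensive, so this search is usually replaced by a continuous problem. One choice is the $\ell_{1-2}$ model [14]

$$\min_x\ \tfrac12\|Ax-b\|_2^2+\lambda(\|x\|_1-\|x\|_2).$$

Its proximal mapping was computed by Lou and Yan [11]. Hu, Wang and Yang [8] analyzed the resulting thresholding method with decreasing $\lambda$, called ITAC.

Pursuit methods bring back least squares on selected supports. The standard example is hard thresholding pursuit [5], which recovers an $s$-sparse vector in $O(s)$ iterations under a restricted isometry condition [2]. Refitting can also make an estimate worse [10]. The ITP-C method of Wu, Dong and Yin [13] therefore adds to ITAC a pursuit step that must pass a strict descent check. They prove convergence by observing that there are finitely many supports, so the check eventually rejects every fit.

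This argument bounds the number of accepted fits by the size of the search that the model was meant to avoid. It is natural to ask whether the bound is far from the truth. We know of no earlier lower bound or improved upper bound.

Questions of this kind go back to Klee and Minty [9]. Exponential examples are known for regularization paths [7, 12], Wolfe's method [4] and the active-set method [1]. Two of these results are closest to ours. Mairal and Yu [12] constructed square matrices whose Lasso path has the largest possible number $(3^n+1)/2$ of pieces; there the support changes because $\lambda$ changes. De Loera, Haddock and Rademacher [4] showed that Wolfe's method, whose termination also follows from descent and counting, can visit about $2^{d/2}$ active sets in dimension $d$.

We show that for ITP-C the counting bound has the correct exponent at every aspect ratio, with $\lambda$ held at its target value (Theorem 4.2). The pursuit step can also slow down ITAC exponentially on a well-behaved recovery problem (Theorem 4.4). Both effects require data that are very large relative to the threshold (Theorem 4.6).

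The proofs make the algorithm run a counter. The support stores the digits. Each accepted fit removes the shrinkage of a few auxiliary coordinates, and the regrowth of this shrinkage serves as a clock that proposes new digits. The term $-\|x\|_2$ makes the descent check accept a proposal exactly when it increases the count. Counters with a timer that is reset after each increment are familiar from lower bounds for strategy improvement [6]. The work here is to realize one in a least-squares problem with very few auxiliary rows and columns.

Section 2 recalls the algorithm. Section 3 builds the counter, Section 4 proves the three theorems, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbf 1$ for an all-ones vector, $e_1$ for the first unit vector, $w_-$ for the negative part of $w$, and $\mathcal S_\tau$ for soft thresholding at level $\tau$. The restricted isometry constant $\delta_s$ of $A$ is the least $\delta$ with $\bigl|\|Ax\|_2^2-\|x\|_2^2\bigr|\le\delta\|x\|_2^2$ for all $s$-sparse $x$ [3]. Put

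$$f(x)=\tfrac12\|Ax-b\|_2^2,\qquad R(x)=\|x\|_1-\|x\|_2 .$$

The function $R$ is nonnegative and Lipschitz. Suppose $x'$ is obtained from $x$ by keeping one entry of largest modulus and shrinking the others toward zero. Along the segment from $x$ to $x'$, each shrinking entry has modulus at most $2^{-1/2}$ times the Euclidean norm. Differentiating along the segment gives

$$R(x')\le R(x)-(1-2^{-1/2})\|x-x'\|_1. \tag{2.1}$$

### 2.1. The ITP-C algorithm

The parameters are a step size $v>0$ with $v\|A\|_2^2<1$, a factor $\gamma\in(0,1)$, and $\lambda_0\ge\lambda_{\rm tar}>0$. Set

$$\lambda_k=\max\{\lambda_0\gamma^k,\lambda_{\rm tar}\},\qquad F_k=f+\lambda_kR,\qquad F=f+\lambda_{\rm tar}R.$$

For an index set $T$, let $x_p(T)$ equal $A_T^\dagger b$ on $T$ and zero elsewhere. It is the least-squares solution of minimum norm among vectors vanishing outside $T$.

Starting from $x^0=0$, iteration $k$ of ITP-C [13] has three steps.

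1. Compute $z^k=x^k-v\nabla f(x^k)$ and put $\tau=v\lambda_k$.
2. If $\|z^k\|_\infty>\tau$, set $h^{k+1}=\bigl(1+\tau/\|\mathcal S_\tau(z^k)\|_2\bigr)\mathcal S_\tau(z^k)$. Otherwise $h^{k+1}$ keeps only the first entry of $z^k$ of largest modulus.
3. Let $T=\operatorname{supp}h^{k+1}$. If $|T|<m$ and $F_k(x_p(T))<F_k(h^{k+1})$, the pursuit step is *accepted* and $x^{k+1}=x_p(T)$. Otherwise $x^{k+1}=h^{k+1}$.

ITAC always takes $x^{k+1}=h^{k+1}$. We work in exact arithmetic and without a stopping test. Let $\mathcal N$ be the number of accepted pursuit steps at iterations with $\lambda_k=\lambda_{\rm tar}$.

**Lemma 2.1** ([11]; [8, Lemma 3.2]; [13, Section 4.1]). *Both methods satisfy (i)–(iii), and ITP-C satisfies (iv).*

*(i) The point $h^{k+1}$ minimizes the majorant $f(x^k)+\nabla f(x^k)^\top(x-x^k)+\frac1{2v}\|x-x^k\|_2^2+\lambda_kR(x)$ of $F_k$.*

*(ii) $F_{k+1}(x^{k+1})\le F_k(h^{k+1})\le F_k(x^k)-\frac{1-v\|A\|_2^2}{2v}\|h^{k+1}-x^k\|_2^2$.*

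*(iii) $\|h^{k+1}-z^k\|_\infty\le v\lambda_k$.*

*(iv) No support is accepted twice at $\lambda_{\rm tar}$. Hence $\mathcal N\le U(m,n):=\sum_{j<m}\binom nj$.*

Replacing $(A,b,x,\lambda_k)$ by

$$\bigl(\sqrt vA,\ b/(\sqrt v\lambda_{\rm tar}),\ x/(v\lambda_{\rm tar}),\ \lambda_k/\lambda_{\rm tar}\bigr)$$

gives a run with step size $1$ and target $1$. All objectives are divided by $v\lambda_{\rm tar}^2$, so the same steps are accepted. **All proofs use this normalization.**

## 3. The counter construction

This section concerns soft thresholding only. Let $B$ be a matrix, $c$ a data vector, and $\mu$ a vector indexed by the columns of $B$. For a set $S$ of columns, let $Y(S)$ be the set of minimizers of $\|By-c\|_2$ among vectors vanishing outside $S$, and put

$$\psi(S)=\min_{y\in Y(S)}|\mu^\top y|.$$

**Definition 3.1.** The triple $(B,c,\mu)$ is a *counter* with states $S_1,\dots,S_P$ and level $g>1$ if the following hold.

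**(C1)** Each $B_{S_\nu}$ has full column rank, so that $Y(S_\nu)=\{y^{(\nu)}\}$, and $0<\psi(S_1)<\dots<\psi(S_P)<1$.

**(C2)** $(B^\top c)_j=g$ for $j\in S_1$, and $|(B^\top c)_j|<1$ for $j\notin S_1$.

**(C3)** There are $\eta>0$ and $\bar t\in\mathbb N$ with the following property. Let $\nu<P$, $y^0=y^{(\nu)}$, and

$$y^{t+1}=(1+\alpha_t)\,\mathcal S_1\bigl(y^t+B^\top(c-By^t)+\alpha_t'\mu\bigr),\qquad |\alpha_t|,|\alpha_t'|\le\eta, \tag{3.1}$$

for $0\le t<\bar t$. Then $\operatorname{supp}y^t=S_{\nu+1}$ for some $1\le t\le\bar t$. At all earlier positive times, the support $S$ satisfies $S=S_\nu$ or $\psi(S)<\psi(S_\nu)$.

### 3.1. Memory blocks and the clock

Fix $g>1$, an integer $K\ge1$, and sizes $1\le r_l\le q_l$ for $l=1,\dots,D$. Block $l$ uses the Vandermonde matrix $V_l=(j^{a-1})_{a\le r_l,\,j\le q_l}$, which satisfies $V_l^\top e_1=\mathbf 1$. On any set $T$ of $r_l$ columns, the system $V_lw=e_1$ has a unique solution. Its entries $\prod_{i\in T\setminus\{j\}}i/(i-j)$ are all nonzero.

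Let $L$ be a large integer and define

$$\kappa_l=L^{-3l},\qquad t_l=L^{3l+2}\ \ (0\le l\le D),\qquad \bar t=2t_D,\qquad \omega=1-\frac1{2\bar t},$$

$$\sigma_t=1-\omega^t,\qquad \varepsilon=\tfrac14(2\bar t)^{-2K},\qquad \beta=e^{-L},\qquad \rho=1-\beta(1-\varepsilon).$$

In this section asymptotic notation refers to $L\to\infty$. The symbol $L^{O(1)}$ denotes a quantity bounded in modulus by a fixed power of $L$, so that $\beta L^{O(1)}=o(\varepsilon)$.

Each column $j$ of block $l$ is given a set $\mathcal T_j\subset[t_l,\bar t)$ of at most $K$ integers, no two consecutive. We call these its *pulse times*. All estimates are uniform in their choice. Define a polynomial $\Pi_j$ and coefficients $\Gamma_{aj}$ by

$$\Pi_j(s)=\prod_{\tau\in\mathcal T_j}\Bigl(1-\frac s{\sigma_\tau}\Bigr)^2,\qquad 1-\Pi_j(s)=\sum_{a=1}^{2K}\Gamma_{aj}\bigl(1-(1-s)^a\bigr). \tag{3.2}$$

The expansion exists because $\Pi_j(0)=1$. Since $1/(2\bar t)\le\sigma_\tau\le1/2$, we have $\Gamma_{aj}=L^{O(1)}$. Distinct integers $t,\tau\in[0,\bar t]$ satisfy $|\sigma_t-\sigma_\tau|\ge\omega^{\bar t}(1-\omega)\ge1/(4\bar t)$. Therefore

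$$\Pi_j(\sigma_t)=0\ \ (t\in\mathcal T_j),\qquad \Pi_j(\sigma_t)\ge4\varepsilon\ \ (t\notin\mathcal T_j,\ t\le \bar t),\qquad \Pi_j(1)\ge1. \tag{3.3}$$

The variable is $y=(p,w)$, with clock $p\in\mathbb R^{2K}$ and memory $w=(w_{[1]},\dots,w_{[D]})$, where $w_{[l]}\in\mathbb R^{q_l}$. The rows of $B$ and $c$ are read off from

$$\|By-c\|_2^2=\sum_{a=1}^{2K}\sigma_a\Bigl(p_a+\beta(\Gamma w)_a-\frac g{\sigma_a}\Bigr)^2+\sum_{l=1}^D\kappa_l\Bigl\|V_lw_{[l]}-\frac\rho{\kappa_l}e_1\Bigr\|_2^2. \tag{3.4}$$

Thus $B$ has size $(2K+\sum r_l)\times(2K+\sum q_l)$, has no zero column, and satisfies $\|B\|_2\to0$. Put $G_a=g-\sigma_a(p_a+\beta(\Gamma w)_a)$. The vector $z=y+B^\top(c-By)$ has clock entries $p_a+G_a$ and blocks

$$z_{[l]}=(I-\kappa_lV_l^\top V_l)w_{[l]}+\rho\mathbf 1+\beta(\Gamma^\top G)_{[l]}. \tag{3.5}$$

If $S$ contains the clock columns, least squares on $S$ fits the clock rows exactly and treats the blocks separately. We call such a set *basic* if it meets each block $l$ in $0$ or $r_l$ columns. In that case $B_S$ has full column rank.

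The next lemma shows that a block first keeps its support, then empties, and afterwards responds only to its pulses.

**Lemma 3.2.** *Let $L$ be large, $S$ basic and $y^0\in Y(S)$. Put $z^t=y^t+B^\top(c-By^t)$ and $y^{t+1}=\mathcal S_1(z^t)$. Let $0\le t<\bar t$, and let $j$ be a column of block $l$.*

*(i) All clock entries of $z^t$ exceed $1$.*

*(ii) If $S$ meets block $l$ and $t\le2t_{l-1}$, then $|z_j^t|>1$ when $j\in S$, and $|z_j^t|<1$ otherwise.*

*(iii) If $S$ misses block $l$, or if $t\ge t_l$, then $|z_j^t|>1$ when $t\in\mathcal T_j$, and $|z_j^t|<1$ otherwise.*

*(iv) If $r_l=1$, $t<t_l$ and $j\notin S$, then $|z_j^t|<1$.*

*Proof.* We have $G^0=0$, and each entry of $z^0-y^0$ is $0$ or $\rho$. The iteration map is nonexpansive, so $\|y^{t+1}-y^t\|_2\le\|y^1-y^0\|_2=O(1)$. In particular $\|y^t\|_2=L^{O(1)}$.

(i) As long as the claim holds, $p_a^{t+1}=p_a^t+G_a^t-1$, and hence

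$$1-G_a^{t+1}=\omega^a(1-G_a^t)+\beta L^{O(1)}.$$

If it holds before time $t$, then $G_a^t=1-\omega^{at}+\beta L^{O(1)}$. Thus $p_a^t=(g-G_a^t)/\sigma_a+o(1)\to\infty$, because $g>1$ and $\sigma_a\to0$. This proves (i) by induction. Substituting into (3.5) and using (3.2) gives

$$z^t_{[l]}=(I-\kappa_lV_l^\top V_l)w^t_{[l]}+\mathbf 1+\pi^t,\qquad \pi_j^t=\beta\bigl(\varepsilon-\Pi_j(\sigma_t)+o(\varepsilon)\bigr). \tag{3.6}$$

Here $\pi_j^t=o(1)$. By (3.3), $\pi_j^t<-2\beta\varepsilon$ unless $t\in\mathcal T_j$. From now on we drop the block index on $w,z,V,\kappa$.

(ii) Since $\kappa t\le2/L$, we have $\kappa(w^t-w^0)=o(1)$. Also $\kappa Vw^0=\rho e_1$, so (3.6) yields $z^t=w^t+o(1)$. The entries in $S$ have modulus of order $1/\kappa$. By induction the other entries of $w^t$ stay zero, and those of $z^t$ are $o(1)$.

(iii) First let $t<t_l$, so that there are no pulses. If $S$ misses the block, then $w^t=0$ and $0<z_j^t<1$.

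Otherwise put $\hat w=(I-\kappa V^\top V)w^t$. Since $-1<\pi_j^t<0$, we have

$$0\le w_j^{t+1}\le\hat w_j\quad\text{if }\hat w_j\ge0,\qquad |w_j^{t+1}|\le(|\hat w_j|-1)_+\quad\text{if }\hat w_j<0. \tag{3.7}$$

So $\|w^t\|_2$ is nonincreasing, and $\|\hat w\|_2\le C/\kappa$ for a constant $C\ge1$. The last bound in (3.7) is therefore at most $(1-\kappa/C)|\hat w_j|$. Applying $(1-s)^2(1+s)\le1$ to the eigenvalues $s\in[0,1]$ of $\kappa V^\top V$ gives $\|\hat w\|_2^2+\kappa\|V\hat w\|_2^2\le\|w^t\|_2^2$. Hence

$$\|w^{t+1}\|_2^2\le\|w^t\|_2^2-\kappa\|V\hat w\|_2^2-\frac\kappa C\|\hat w_-\|_2^2 .$$

On the other hand,

$$\|w^{t+1}\|_2\le\|\hat w\|_1=e_1^\top V\hat w+2\|\hat w_-\|_1.$$

Together these give $(1+\kappa/C')\|w^{t+1}\|_2^2\le\|w^t\|_2^2$ for a constant $C'$. As $\kappa t_l=L^2$ and $\beta=e^{-L}$, we obtain $\|w^{t_l-1}\|_2<\beta\varepsilon$. Then (3.6) gives $w^{t_l}=0$.

For $t\ge t_l$ we show by induction that $0\le w_j^t\le2\beta\varepsilon$, and that $w_j^t=0$ unless $t-1\in\mathcal T_j$. Under this hypothesis, (3.6) becomes

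$$z_j^t=1+w_j^t+\beta\bigl(\varepsilon-\Pi_j(\sigma_t)+o(\varepsilon)\bigr).$$

If $t\in\mathcal T_j$, then $w_j^t=0$ because pulse times are not consecutive, so $z_j^t=1+(1+o(1))\beta\varepsilon$. Otherwise (3.3) gives $0<z_j^t<1$. This closes the induction and proves (iii).

(iv) Here $V=\mathbf 1^\top$. Suppose that $w^t$ vanishes outside $S$ and $0\le\kappa\mathbf 1^\top w^t\le1$, as is true at $t=0$. For $j\notin S$ we get $z_j^t=1-\kappa\mathbf 1^\top w^t+\pi_j^t\in(-1,1)$. By (3.7), the entry in $S$, if there is one, stays nonnegative and does not increase. The hypothesis therefore persists. ∎

### 3.2. Digits and increments

We group consecutive blocks into *digits*. Each digit has a list of column sets, called *words*, that represent its nonzero values.

- A digit of **type I** is one $1\times q$ block. Its words are the $q$ singletons.
- A digit of **type II** is a $1\times1$ block, called the *flag*, followed by an $r\times q$ block. Its $\binom qr$ words consist of the flag and $r$ columns of the second block.

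The second block of a type II digit passes through uncontrolled supports while it empties. The flag disappears first and marks those supports as invalid.

**Proposition 3.3.** *Take $d$ digits with $J_1,\dots,J_d$ words, and let $K$ be the largest number of words sharing a column. For every $g>1$ and all large $L$, the pulse times and $\mu$ can be chosen so that (3.4) defines a counter of level $g$ with $\prod_{i=1}^d(1+J_i)$ states.*

*Proof.* Let $\bar w_l(S)$ be the minimum-norm least-squares solution of $V_lw=e_1$ vanishing outside $S$. Given weight vectors $u_l$, put $\phi(S)=\sum_lu_l^\top\bar w_l(S)$. This function is additive over digits. We choose the weights digit by digit so that the following hold.

(a) With $W_{i,0}=\emptyset$, the words of digit $i$ can be numbered so that $0=\phi(W_{i,0})<\phi(W_{i,1})<\dots<\phi(W_{i,J_i})$.

(b) In a type II digit, every subset without the flag has smaller value than every word.

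(c) Every gap $\phi(W_{i,j+1})-\phi(W_{i,j})$ exceeds $\sum_{i'<i}\phi(W_{i',J_{i'}})$.

For type I, distinct positive weights give (a). For type II, distinct words have distinct solution vectors, so generic weights separate them, and a large weight on the flag gives (a) and (b). Scaling the weights of digit $i$ gives (c). Finally we scale all weights so that $|\phi(S)|<1/2$ for every $S$.

Let $l(i)$ be the last block of digit $i$. For $1\le j\le J_i$, give every column of $W_{i,j}$ the pulse time $t_{l(i)}+2j$. This is less than $2t_{l(i)}$ for large $L$. Define

$$\mu^\top y=\frac{\sigma_1}{2g}\bigl(p_1+\beta(\Gamma w)_1\bigr)+\frac1\rho\sum_l\kappa_lu_l^\top w_{[l]}.$$

If $S$ contains the clock columns, then

$$\psi(S)\le\tfrac12+\phi(S),\quad\text{with equality when $S$ is basic.} \tag{3.8}$$

A state consists of the clock columns and $W_{1,j_1}\cup\dots\cup W_{d,j_d}$, where $0\le j_i\le J_i$. We order the states as mixed-radix numbers with digit $1$ least significant. All states are basic, so (a), (c) and (3.8) give (C1).

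At $y=0$ we have $G_a=g$. By (3.2), (3.3) and (3.5), the memory entries of $B^\top c$ are $\rho+\beta g(1-\Pi_j(1))\in(0,1)$. This gives (C2).

For (C3), fix a state $S_\nu$ with digits $(j_1,\dots,j_d)$ and $\nu<P$. Let $i^*$ be the first index with $j_{i^*}<J_{i^*}$, and put $t^*=t_{l(i^*)}+2(j_{i^*}+1)$. Let $z^t$ be the unperturbed sequence of Lemma 3.2. By continuity, if $\eta$ is small, the support $S$ of $y^{t+1}$ in (3.1) satisfies

$$\{j:|z_j^t|>1\}\subseteq S\subseteq\{j:|z_j^t|\ge1\}\qquad(0\le t\le t^*).$$

Given such a $t$, let $i\le i^*$ be least with $t<2t_{l(i)}$. By Lemma 3.2(i)–(iii), $S$ contains the clock, misses the digits below $i$, and agrees with $S_\nu$ on the digits above $i$. Its part $X$ in digit $i$ falls under one of three cases.

- If $j_i=0$ or $t\ge t_{l(i)}$, then by (iii) we have $X=W_{i,j}$ when $t$ is the pulse time of that word, and $X=\emptyset$ otherwise.
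- If $j_i\ge1$, $t<t_{l(i)}$ and the digit has type I, then $X$ is $W_{i,j_i}$ or $\emptyset$ by (iv).
- If $j_i\ge1$, $t<t_{l(i)}$ and the digit has type II, then $X$ equals $W_{i,j_i}$ or lacks the flag. For $t\le2t_{l(i)-1}$ this follows from (ii) applied to the second block. For later $t$ it follows from (iii) applied to the flag.

For $t<t^*$, any word $W_{i,j}$ in the first case has $j\le j_i$. Hence $X=W_{i,j_i}$ or $\phi(X)<\phi(W_{i,j_i})$. The missing lower digits had positive values. So $S=S_\nu$ or $\phi(S)<\phi(S_\nu)$, and the latter implies $\psi(S)<\psi(S_\nu)$ by (3.8). At $t=t^*$ we have $i=i^*$ and $X=W_{i,j_i+1}$, so $S=S_{\nu+1}$. ∎

## 4. Complexity analysis

We now embed a counter in an $\ell_{1-2}$ problem. In Sections 4.1–4.3 the counter is fixed first, and asymptotic estimates for the iterates refer to a new parameter $M\to\infty$.

### 4.1. Control of the descent check

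Choose $\bar\xi,\chi\in\mathbb R^{n_0}$ with

$$\bar\xi_j>0,\qquad |\chi_j|\le\bar\xi_j,\qquad \chi\ne0,\qquad \mathbf 1^\top\chi=\bar\xi^\top\chi=0.$$

Let $E=E_M$ be an invertible matrix with $M\|E\chi\|_2\to0$. For $x=(\xi,y)$, define $A$ and $b$ by

$$Ax-b=\Bigl(E\bigl(\xi-M\bar\xi-M(\mu^\top y)\chi\bigr),\ By-c\Bigr), \tag{4.1}$$

possibly with additional zero rows. Let $T_0$ be the index set of $\xi$, and put

$$x^{(\nu)}=x_p(T_0\cup S_\nu)=\bigl(M\bar\xi+M(\mu^\top y^{(\nu)})\chi,\ y^{(\nu)}\bigr),$$

$$\Phi(s)=\|\bar\xi\|_1-\bigl(\|\bar\xi\|_2^2+s^2\|\chi\|_2^2\bigr)^{1/2}.$$

The function $\Phi$ is strictly decreasing for $s\ge0$. Since $\psi(S_\nu)<1$, the entries of $x^{(\nu)}$ in $T_0$ are positive and of order $M$. Hence

$$f(x^{(\nu)})=O(1),\qquad R(x^{(\nu)})=M\Phi(\psi(S_\nu))+O(1). \tag{4.2}$$

**Lemma 4.1.** *Assume $\|A\|_2<1$ and $n_0+|S_\nu|<m$ for all $\nu$, and let $M$ be large. If $x^k=x^{(\nu)}$ with $\nu<P$ and $\lambda_k=1$, then the next accepted pursuit step occurs within $\bar t$ iterations and produces $x^{(\nu+1)}$. The iterates in between stay within $O(1)$ of $x^{(\nu)}$.*

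*Proof.* For any $S$, the least-squares solutions on $T_0\cup S$ are the vectors $(M\bar\xi+M(\mu^\top y)\chi,\,y)$ with $y\in Y(S)$. Each has $\ell_1$ norm at least $M\mathbf 1^\top\bar\xi$. Comparison with a fixed $y$ attaining $\psi(S)$ shows that the shortest of them has Euclidean norm at most

$$M\bigl(\|\bar\xi\|_2^2+\psi(S)^2\|\chi\|_2^2\bigr)^{1/2}+O(1).$$

Therefore

$$F(x_p(T_0\cup S))\ge M\Phi(\psi(S))-O(1). \tag{4.3}$$

Let $\hat x^0=x^{(\nu)},\hat x^1,\dots,\hat x^{\bar t}$ be the proximal iterates without pursuit. By Lemma 2.1(iii) and $\nabla f(x^{(\nu)})=O(1)$,

$$\hat x^{t+1}-x^{(\nu)}=(I-A^\top A)(\hat x^t-x^{(\nu)})+O(1).$$

Thus $\hat x^t=x^{(\nu)}+O(1)$. It follows that the residuals are bounded, the supports contain $T_0$, and

$$F(\hat x^t)=M\Phi(\psi(S_\nu))+O(1). \tag{4.4}$$

The rescaling factor in the proximal step is $1+O(1/M)$. The first group of rows in (4.1) adds to $-\nabla_yf$ a multiple of $\mu$ with coefficient $O(M\|E\chi\|_2)=o(1)$. So the $y$-parts satisfy (3.1), and (C3) describes their supports.

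When this support is $S_\nu$, the candidate is $x^{(\nu)}$. It is rejected because $F(\hat x^t)\le F(x^{(\nu)})$. When the support has a smaller value of $\psi$, no candidate is accepted, by (4.3) and (4.4). When the support is $S_{\nu+1}$, the candidate is accepted, by (4.2) and (4.4). There are finitely many supports, so one lower bound on $M$ suffices for all these comparisons. ∎

### 4.2. Sharpness of the counting bound

It remains to reach $x^{(1)}$ from the origin. Let $P(m,n)$ be the largest number of states that Proposition 3.3 provides with at most $m-4$ rows and $n-3$ columns.

**Theorem 4.2.** *Fix $v,\lambda_{\rm tar}>0$, $\gamma,\theta\in(0,1)$ and $7\le m\le n$. There are $b\in\mathbb R^m$ and $A\in\mathbb R^{m\times n}$, with no zero column and $v\|A\|_2^2=\theta$, such that for every $\lambda_0\ge\lambda_{\rm tar}$,*

$$P(m,n)-1\le\mathcal N\le U(m,n).$$

*Moreover,*

$$P(m,n)\ge\max\{2,n/m\}^{m-6},\qquad \lim_{m\to\infty}\ \inf_{n\ge m}\frac{\log P(m,n)}{\log U(m,n)}=1. \tag{4.5}$$

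*Proof.* Take a counter with $P(m,n)$ states, level $g=1/\gamma$ and $\|B\|_2^2<\theta$. In (4.1) choose $\bar\xi=(2,1,1)$ and $\chi=(0,1,-1)$. Let $E$ act as $\sqrt\theta\,I$ on $\chi^\perp$, and set $E\chi=M^{-2}\chi$. Then $\|A\|_2^2=\theta$ for large $M$.

Add zero rows with zero data until there are $m$ rows. At least one is added. Add columns until there are $n$, each a small nonzero multiple of the unit vector of one added row. These coordinates stay zero throughout, and we ignore them. We have $3+|S_\nu|\le m-1$, so Lemma 4.1 applies.

Consider the cone $\mathcal C=\{(\xi,0):\xi_1\ge\xi_2=\xi_3\ge0\}$, which contains $x^0$. If $x^k\in\mathcal C$, then

$$z^k=\bigl((1-\theta)\xi^k+\theta M\bar\xi,\ B^\top c\bigr).$$

Take $\theta M>g$. Then the first three entries exceed $g$, and the first has strictly the largest modulus.

If $\lambda_k\ge g$, then by (C2) either branch of the proximal step gives $h^{k+1}\in\mathcal C$, with support $\{1\}$ or $T_0$. The corresponding candidates are $2Me_1$ and $(M\bar\xi,0)$, and both lie in $\mathcal C$. So $x^{k+1}\in\mathcal C$.

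Now let $k$ be the first index with $\lambda_k<g$. Then $h^{k+1}=(\xi,y)$ has support $T_0\cup S_1$, with $\xi\perp\chi$ and $y=O(1)$. Since $R$ is Lipschitz and $1\le\lambda_k<g$,

$$F_k(h^{k+1})\ge\frac\theta2\|\xi-M\bar\xi\|_2^2+\lambda_kM\Phi(0)-C\bigl(1+\|\xi-M\bar\xi\|_2\bigr)\ge\lambda_kM\Phi(0)-C'.$$

The constants do not depend on $M$ or $\lambda_0$. By (4.2) and $\psi(S_1)>0$, the candidate $x^{(1)}$ is accepted for large $M$. Also $\lambda_{k+1}=1$, because $\gamma\lambda_k<1$. Lemma 4.1 now gives $P(m,n)-1$ further accepted steps. The upper bound is Lemma 2.1(iv).

For the first part of (4.5), take $m-6$ digits of type I, each with $q=\lfloor(n-5)/(m-6)\rfloor$ columns. Then $K=1$, the size restrictions hold, and $1+q\ge\max\{2,n/m\}$.

For the second part, note that $P(m,n)\le U(m,n)$, since the states are distinct sets of size less than $m$. It suffices to consider sequences with $m\to\infty$ and $m/n\to\delta\in[0,1]$. If $\delta=0$, the claim follows from the first part and $U(m,n)\le(en/m)^m$.

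If $\delta>0$, put $\delta'=\min\{\delta,1/2\}$. Then $\log U(m,n)\le(H(\delta')+o(1))n$, where $H(s)=-s\log s-(1-s)\log(1-s)$. Fix a large $q$ and set

$$r=\lfloor\delta'q\rfloor-1,\qquad K=\binom qr,\qquad d=\Bigl\lfloor\frac{n-3-2K}{q+1}\Bigr\rfloor.$$

Use $d$ digits of type II with these $r$ and $q$. Since $(r+1)/(q+1)<\delta$, the number of rows $2K+d(r+1)$ is eventually at most $m-4$. Hence

$$\liminf\frac{\log P(m,n)}n\ge\frac1{q+1}\log\binom qr.$$

The right side tends to $H(\delta')$ as $q\to\infty$. ∎

**Remark 4.3.** For $m=n$ the worst case lies between $2^{n-6}-1$ and $2^n-1$. The instance does not depend on $\lambda_0$, so the theorem covers the usual choice $\lambda_0\ge\|A^\top b\|_\infty$. Since $A$ has no zero column, $F$ is coercive [13, Proposition 4.2], and the hypotheses of the convergence theorem [13, Theorem 4.8] hold.

### 4.3. Exponential slowdown under the restricted isometry property

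The preceding matrices have very short columns. Replacing coordinates by groups of identical copies removes this feature. It also gives problems that are easy when the pursuit step is switched off.

**Theorem 4.4.** *Fix $v,\gamma\in(0,1)$, $\lambda_0\ge\lambda_{\rm tar}>0$, $\eta>0$, and integers $q\ge5$ and $d\ge2$. Put $n=1+q(d+4)$. There are $A\in\mathbb R^{n\times n}$, a one-sparse $x^*\neq0$, and $b=Ax^*+\epsilon$ with*

$$v\|A\|_2^2<1,\qquad \delta_s\le2s/q\ \text{ for all }s,\qquad \|\epsilon\|_2\le\eta\|x^*\|_2,$$

*such that:*

*(i) ITAC satisfies $\|x^k-x^*\|_2\le\bigl((1-v)^k+\eta\bigr)\|x^*\|_2$ for all $k\ge0$.*

*(ii) ITP-C has $\mathcal N\ge2^d-1$, and $\|x^k-x^*\|_2\ge\|x^*\|_2$ for $1\le k\le2^d-1$.*

*Proof.* We construct the normalized instance, in which $v$ is only a number. The isometry bounds must then be checked for $A/\sqrt v$.

Choose $g>1$ smaller than every $\lambda_k$ that exceeds $1$. Take a counter $(B_0,c_0,\mu_0)$ of level $g$ with $d$ one-column digits of type I and $\|B_0\|_2^2<v$. The matrix $B_0$ is square of order $d+2$. Discard the last state, which is the only one containing every column.

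Let $Q=\mathbf 1\mathbf 1^\top/q\in\mathbb R^{q\times q}$ and set

$$B=B_0\otimes Q+\sqrt v\,I\otimes(I-Q),\qquad c=c_0\otimes\mathbf 1,\qquad \mu=\mu_0\otimes\mathbf 1/q.$$

If $\bar y$ is the vector of group averages of $y$, then

$$\|By-c\|_2^2=q\|B_0\bar y-c_0\|_2^2+v\|y-\bar y\otimes\mathbf 1\|_2^2.$$

So least-squares solutions on unions of groups are constant on groups, and the values of $\psi$ are unchanged. On vectors constant on groups, (3.1) reduces to the recursion for $B_0$ with $\alpha_t'$ divided by $q$. Also $B^\top c=(B_0^\top c_0)\otimes\mathbf 1$. Thus $(B,c,\mu)$ is a counter with $2^d-1$ states.

In (4.1) take $n_0=1+2q$, $\bar\xi=\mathbf 1$, $\chi=(0,\mathbf 1_q,-\mathbf 1_q)$, and

$$E=\sqrt v\begin{pmatrix}1&\zeta\mathbf 1^\top\\0&I_2\otimes(I-Q+M^{-2}Q)\end{pmatrix},\qquad \zeta=\frac{2\lambda_0}{vM}.$$

Then $E\chi=\sqrt vM^{-2}\chi$, and $A=A_\infty+O(1/M)$ with

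$$A_\infty=\operatorname{diag}\bigl(\sqrt v,\ \sqrt v\,I_2\otimes(I-Q),\ B\bigr).$$

Let $\bar Q=\operatorname{diag}(0,I_{d+4}\otimes Q)$. We have

$$\|x\|_2^2-\|\bar Qx\|_2^2\le\|A_\infty x\|_2^2/v\le\|x\|_2^2.$$

For $s$-sparse $x$, the Cauchy–Schwarz inequality gives $\|\bar Qx\|_2^2\le(s/q)\|x\|_2^2$. This proves the norm and isometry bounds for large $M$. Put $x^*=Me_1$. Then $\epsilon=b-Ax^*=O(1)$.

(i) Lemma 2.1(iii) gives $x^{k+1}-x^*=(I-A^\top A)(x^k-x^*)+O(1)$, uniformly in $k$. Since $A^\top Ax^*=vx^*+O(1)$, induction yields

$$\|x^k-x^*+(1-v)^kx^*\|_2\le Ck.$$

This proves (i) for $k\le k_1:=\lceil M^{1/4}\rceil$, and it shows that $F(x^{k_1})=O(\sqrt M)$.

For large $M$ we have $\lambda_{k_1}=1$. By descent, $f(x^k)$ and $R(x^k)$ are $O(\sqrt M)$ for all $k\ge k_1$. By (2.1), $x^k$ is then within $O(\sqrt M)$ of a one-sparse vector $\tilde x$, and so $\|A(\tilde x-x^*)\|_2=O(\sqrt M)$. As $\delta_2\le4/5$, we conclude that $\|x^k-x^*\|_2=O(\sqrt M)$. This proves (i).

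(ii) The vector $z^0=A^\top b$ has first entry $vM+O(1)$. Its other entries in $T_0$ equal $2\lambda_0+o(1)$, and its $y$-part is $B^\top c$. Hence $h^1$ has support $T_0\cup S_1$ if $\lambda_0=1$, and support $T_0$ otherwise. The first row gives

$$f(h^1)\ge\tfrac v2\bigl((1-v)M-O(1)\bigr)^2,$$

while the pursuit candidate has objective $O(M)$. It is therefore accepted. If $\lambda_0=1$, this gives $x^1=x^{(1)}$.

If $\lambda_0>1$, then $x^1=(M\mathbf 1,0)$. The number of iterations with $\lambda_k>1$ does not depend on $M$. By induction over them, $x^k=x^1+O(1)$ has zero $y$-part, and the $y$-part of $z^k$ is $B^\top c+o(1)$. Indeed, $\lambda_k>g$ forces the support to be $T_0$, and the only candidate is $x^1$ itself. At the first iteration with $\lambda_k=1$, the support becomes $T_0\cup S_1$ and $F(h^{k+1})=M\Phi(0)+O(1)$. By (4.2), $x^{(1)}$ is accepted.

In both cases Lemma 4.1 shows that all $2^d-1$ states are accepted at the target parameter. Until the last acceptance, every iterate with $k\ge1$ is within $O(1)$ of $(M\mathbf 1,0)$ or of some $x^{(\nu)}$. Its entries in $T_0\setminus\{1\}$ therefore have Euclidean norm at least $\sqrt{2q}\,M-O(1)\ge M$. ∎

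**Remark 4.5.** For fixed $s$ and any fixed bound on $\delta_s$, Theorem 4.4 gives $2^{\Omega(n)}$ accepted steps. Underdetermined examples follow by appending, as a diagonal block with zero data, a wide matrix $A'$ with the desired isometry constant and $v\|A'\|_2^2<1$. In this theorem $\lambda_0$ is fixed before the data. It makes no claim about restricted isometries combined with $\lambda_0\ge\|A^\top b\|_\infty$.

### 4.4. A data-dependent upper bound

Both constructions use very large data. The next result shows that every exponential example must do so, relative to the threshold.

**Theorem 4.6.** *Let $\theta=v\|A\|_2^2<1$. For all data and all continuation parameters,*

$$\mathcal N\le n+\frac{200\,\|b\|_2^2}{(1-\theta)\,v\,\lambda_{\rm tar}^2}.$$

*Proof.* The empty support is never accepted. By Lemma 2.1(iv), singletons account for at most $n$ accepted steps. Consider an accepted step with $\lambda_k=1$, $h=h^{k+1}$ and support $T$ of size at least two. We claim that

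$$F(x^k)-F(x^{k+2})\ge(1-\theta)/200. \tag{4.6}$$

If $\|h-x^k\|_2\ge1/5$, this follows from Lemma 2.1(ii). Assume otherwise. The proximal formula gives

$$(z^k-h)_T=\operatorname{sign}(h_T)-h_T/\|h\|_2,$$

and this vector has norm at least $\sqrt2-1$. Since $z^k-h=(I-A^\top A)(x^k-h)-\nabla f(h)$, we get $\|\nabla f(h)_T\|_2\ge1/5$. A unit gradient step from $h$ within $T$ lowers $f$ by at least $1/50$, so $f(h)-f(x^{k+1})\ge1/50$.

Put $a=\min\{R(x^{k+1}),1/50\}$. Since the step was accepted and $R(h)\ge0$,

$$F(x^k)-F(x^{k+1})\ge1/50-a.$$

We have $a\le\|x^{k+1}\|_1-\|x^{k+1}\|_\infty$. So we can keep a largest entry of $x^{k+1}$ and shrink the others by a total amount $a$. The gradient $\nabla f(x^{k+1})$ vanishes on $T$. Using the shrunken vector in Lemma 2.1(i), together with (2.1), gives

$$F(x^{k+1})-F(x^{k+2})\ge(1-2^{-1/2})a-a^2/2\ge a/4.$$

The two decreases add up to at least $1/200$, which proves (4.6).

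Summing (4.6) over these accepted steps counts each one-step decrease at most twice. The sum is therefore at most $2F_0(0)=\|b\|_2^2$. Undoing the normalization gives the result. ∎

## 5. Conclusion

We determined the exponential order of the worst-case number of pursuit steps accepted by ITP-C. It agrees with the number of admissible supports at every aspect ratio, and for square matrices the two agree up to a constant factor. A step that passes the descent check can also delay recovery exponentially on a problem that ITAC solves quickly. The examples are exact-arithmetic constructions with a large dynamic range, and Theorem 4.6 excludes such behavior when $\|b\|_2^2/((1-\theta)v\lambda_{\rm tar}^2)$ is moderate.

Two questions remain. For fixed $m$, our bounds place the degree of growth in $n$ between $m-6$ and $m-1$, and we do not know its value. We also do not know how many steps are accepted for a typical random sensing matrix.
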